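\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mA}{\mathfrak A}
\newcommand{\cA}{\mathcal A}
\newcommand{\tu}[1]{\overline{#1}}
\newcommand{\const}[1]{{=}(#1)}
\newcommand{\IAC}{\mathrm{FO}(\subseteq,\Upsilon,\const{\cdot})}
\newcommand{\EDH}{\textsf{1-EDH}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\FF}{\mathbb F}

\title{Tight bounds for dual-Horn translations in team semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durand, Kontinen and V\"a\"an\"anen translate inclusion logic with anonymity and constancy atoms into disjunctions of dual-Horn formulas. We determine how far this can be improved in the worst case. Consider a fixed formula of quantifier rank $q$ with $c$ constancy atoms, and the subteams of a team of at most $n$ assignments over $n$ elements. The optimal size of a translation is $n^{q+c+1}$. For atoms of arity at most $d$, where $d\ge2$, the optimal number of clauses per disjunct by which a polynomial size translation misses the class \EDH{} is $n^d$. Both bounds are unconditional and tight up to polylogarithmic factors. The satisfying subteams can be enumerated with delay $O(n^{q+c+2})$. Under the strong exponential time hypothesis this exponent is optimal, even on average and after arbitrary polynomial preprocessing.
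\end{abstract}

\section{Introduction}

Compiling a specification into a tractable class of Boolean formulas makes all the algorithms for that class available at once. Their cost then depends on the size and the shape of the compiled formula. In this article we ask how much of that cost is unavoidable when the specification is written in inclusion logic.

Inclusion logic \cite{Gal} adds atoms $\tu x\subseteq\tu y$ to first-order logic in team semantics, and it captures PTIME on ordered structures \cite{GH}. Durand, Kontinen and V\"a\"an\"anen \cite{DKV} showed that the teams satisfying a fixed formula of its extension $\IAC$ by anonymity and constancy atoms are described by a polynomial size disjunction of existentially quantified dual-Horn formulas. They deduced that these teams can be enumerated with polynomial delay. For a weak fragment, which has no universal quantifier and requires one side of each conjunction to be first-order, their disjuncts belong to a class \EDH{} whose satisfiability problem is in NL.

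This leaves three quantities that a better method might reduce: the size of the translation, the delay, and the number of clauses that prevent a disjunct from being \EDH. We call the last one the \emph{defect}.

\paragraph{Contributions of the paper.}
We find the worst-case exponent of each quantity (Figure~\ref{fig}). The upper bounds come from two refinements of the translation of \cite{DKV}, one for size and delay and one for defect. Our main results are the lower bounds, each of which holds for an explicit formula. The delay bound concerns all algorithms and assumes the strong exponential time hypothesis (SETH). The other two are unconditional. They concern all disjunctions of existentially quantified dual-Horn formulas, however these are computed, but not arbitrary CNF encodings.

\begin{figure}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
quantity & upper bound & lower bound & assumption\\ \hline\hline
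delay & $O(n^{q+c+2})$ & not $O(n^{q+c+2-\varepsilon})$ & SETH\\ \hline
size & $O(n^{q+c+1})$ & $n^{q+c+1}/(\log n)^{O(1)}$ & none\\ \hline
defect at polynomial size & $O(n^{d})$ & $n^{d}/(\log n)^{O(1)}$ & none\\ \hline
\end{tabular}
\caption{Bounds for subteams of a team of at most $n$ assignments over $n$ elements. Here $q$ is the quantifier rank, $c$ the number of constancy atoms, and $d\ge2$ the arity.}
\label{fig}
\end{figure}

The defect bound holds for a formula with one free variable. Thus a Boolean function of only $n$ variables can have polynomial size translations, yet need nearly $n^d$ exceptional clauses in each of them. On suitable structures, lowering the defect to $n^{d-\varepsilon}$ forces size $2^{n^{\Omega(1)}}$.

The limit on the weak fragment given in \cite{DKV} rests on PTIME-completeness results of Hannula and Hella \cite{HH}, and so presupposes $\mathrm{NL}\ne\mathrm{PTIME}$. Bessiere et al.\ \cite{BKNW} obtained unconditional bounds on encodings from monotone circuit complexity, and we draw on the same source. Our size bound adapts the clique argument of Razborov \cite{Raz} and Alon and Boppana \cite{AB}; that such arguments tolerate cycles in a circuit is known \cite{NM}. The defect bound combines tree-like lifting \cite{RM} with dag-like lifting \cite{GGKS,LMMPZ,dR}, and applies them to a pebbling principle hidden by secret sharing in the spirit of \cite{ISW}. Its closest relatives are the size--depth trade-offs of \cite{GMRS,dR}, which also go beyond the number of input bits. The first concerns a function with quasipolynomial circuits. The second, for functions with polynomial circuits, excludes only a fixed polynomial increase in size. We need a fixed formula and must exclude every polynomial size.

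The delay bound uses the splitting of variables into blocks \cite{Wil}, with enough blocks to absorb preprocessing as in \cite{AV}, and the simulation of negation on a slice \cite{Ber}. Conditional lower bounds for other enumeration problems appear in \cite{CS}.

\paragraph{Organization of the paper.}
Section~\ref{prel} fixes the definitions and Section~\ref{upper} proves the upper bounds. Section~\ref{lower} treats delay and size, using the same formula for both. Section~\ref{defect} treats the defect.

\section{Preliminaries}\label{prel}

\subsection{Team-based logics}

Structures are finite and nonempty, formulas are in negation normal form, $[m]=\{1,\dots,m\}$, and logarithms are binary. A \emph{team} is a set of assignments with a common domain. We use lax semantics, in which $\mA\models_X\varphi$ is defined as follows.
\begin{itemize}
\item A literal holds if every $s\in X$ satisfies it. A conjunction holds if both conjuncts do.
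\item $\psi\vee\theta$ holds if $X=Y\cup Z$ with $\mA\models_Y\psi$ and $\mA\models_Z\theta$.
\item $\exists x\psi$ holds if $\psi$ holds in $\{s(a/x):s\in X,\ a\in F(s)\}$ for some nonempty sets $F(s)\subseteq A$. For $\forall x\psi$ one takes $F(s)=A$.
\item $\tu x\subseteq\tu y$ holds if each $s\in X$ has an $s'\in X$ with $s'(\tu y)=s(\tu x)$.
\item $\tu x\,\Upsilon\,\tu y$ holds if each $s\in X$ has an $s'\in X$ with $s'(\tu x)=s(\tu x)$ and $s'(\tu y)\ne s(\tu y)$.
\item $\const x$ holds if $x$ takes at most one value in $X$.
\end{itemize}
This defines $\IAC$; the block disjunction of \cite{DKV} is not considered here. The \emph{arity} of $\tu x\subseteq\tu y$ is $|\tu x|$, that of $\tu x\,\Upsilon\,\tu y$ is $|\tu x|+|\tu y|$, and that of a formula is the largest arity of these atoms in it. We assume that no variable is quantified twice or is both free and bound. The formula is always fixed, and implicit constants may depend on it.

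\subsection{Translations and their complexity}

We identify a Boolean assignment with its set of true variables. A dual-Horn clause is written $b\to y_1\vee\dots\vee y_k$, where $k\ge0$ and $b$ is a variable or $\top$. The models of a dual-Horn formula are closed under union.

\begin{definition}[\cite{DKV}]
A formula is \EDH{} if it is a conjunction of
\begin{itemize}
\item unit clauses;
\item \emph{forward clauses} $x\to y_1\vee\dots\vee y_k$ with $k\ge1$, no two having the same variable $x$ on the left;
\item the \emph{back-implications} $y_1\to x,\dots,y_k\to x$ of some of the forward clauses, no two back-implications having the same variable on the left.
\end{itemize}
\end{definition}

\begin{definition}
Let $T$ be a nonempty team of $\mA$ on the free variables of $\varphi$. A \emph{translation} of $\varphi$ over $(\mA,T)$ is a formula $\bigvee_i\exists\tu p\,\Theta_i$ in the free variables $X[s]$, $s\in T$, such that each $\Theta_i$ is dual-Horn and the models are exactly the sets $\{X[s]:s\in X\}$ with $X\subseteq T$ and $\mA\models_X\varphi$. Its \emph{size} is the number of occurrences of literals. Its \emph{defect} is the least $v$ such that each $\Theta_i$ becomes \EDH{} after at most $v$ clauses are removed.
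\end{definition}

When $T$ is the \emph{full team} of all assignments, a translation describes all satisfying teams.

\begin{example}
The clauses $X[s]\to\bigvee\{X[s']:s'(z)=s(x)\}$ translate $x\subseteq z$ with defect $0$. Doing the same for $x\subseteq z\wedge y\subseteq z$ puts each variable on the left twice, and gives defect at most $|T|$.
\end{example}

Algorithms run on a RAM with words of logarithmic length. SETH \cite{IP} states that there is no $\delta>0$ such that, for every $k$, the problem $k$-SAT on $\nu$ variables can be solved in time $O(2^{(1-\delta)\nu})$.

\subsection{Spread families}

The unconditional bounds share three combinatorial lemmas. Let $V$ be a set of $\ell$ \emph{cells}, where each cell $y$ has a nonempty \emph{range} $\Sigma_y$ of size at most $w$. A \emph{valuation} is a partial function $\alpha$ on $V$ with $\alpha(y)\in\Sigma_y$. A \emph{pointer map} is a partial function $\rho\colon V\to[m]$, and $|\rho|$ is the size of its domain. The letter $\pi$ denotes total pointer maps.

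A \emph{colouring} $\chi$ assigns a value $\chi(y,a)\in\Sigma_y$ to each $(y,a)\in V\times[m]$. It turns $\rho$ into the valuation $\chi\rho\colon y\mapsto\chi(y,\rho(y))$. All probabilities refer to a uniformly random colouring.

For $F\subseteq[m]^V$, let $F_\tau$ be the set of members extending $\tau$. A nonempty $F$ is \emph{$\lambda$-spread over $\rho$} if $F=F_\rho$ and $|F_\tau|\le\lambda^{|\rho|-|\tau|}|F|$ for all $\tau\supseteq\rho$. If $\lambda>1$, then $\rho$ contains every pointer that is common to all members of $F$.

\begin{lemma}\label{find}
If $F=F_\rho\neq\emptyset$ and $\lambda\ge1$, there is $\tau\supseteq\rho$ such that $|F_\tau|\ge\lambda^{|\rho|-|\tau|}|F|$ and $F_\tau$ is $\lambda$-spread over $\tau$.
\end{lemma}
\begin{proof}
Take a maximal $\tau\supseteq\rho$ satisfying the inequality.
\end{proof}

The next lemma follows arguments of \cite{Ros,LMMPZ}.

\begin{lemma}\label{match}
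Let $F$ be $\lambda$-spread over $\rho$, where $\lambda\ge2w\ell$. Let $\alpha$ be a valuation with domain $\dom\rho$, and let a valuation $\alpha_\pi\supseteq\alpha$ be given for each $\pi\in F$. Then
\[
\Pr[\chi\rho=\alpha\text{ and no $\pi\in F$ has }\chi\pi\supseteq\alpha_\pi]\le\exp(-\lambda/(4w\ell)).
\]
\end{lemma}
\begin{proof}
We may assume that the $\alpha_\pi$ are total and that $\dom\rho\ne V$. Condition on $\chi\rho=\alpha$, and say that $\pi$ \emph{matches} if $\chi\pi=\alpha_\pi$. Fix a default value in each range. For each pair $(y,a)$ with $y\notin\dom\rho$ in turn, replace $\alpha_\pi(y)$ by the default for all $\pi$ with $\pi(y)=a$.

This step does not increase the probability of a match. Indeed, fix all other entries of $\chi$. Either a match exists for every value of $\chi(y,a)$ both before and after the step, or for none, or for at least one value before and exactly one after.

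At the end, $\pi$ matches iff all pairs in $\pi\setminus\rho$ get their default. Pairs do so independently with probability at least $1/w$, and we may lower this to exactly $1/w$. Janson's inequality \cite[Theorem 2.14]{JLR} bounds the probability of no match by $\exp(-\mu^2/(2\Delta))$. Here $\mu$ is the expected number of matches, and $\Delta$ is the expected number of ordered pairs of matches, possibly equal, that share a pointer outside $\rho$. By spreadness,
\[
\Delta/\mu^2\le\sum_{j\ge1}\binom{\ell}{j}(w/\lambda)^j\le 2w\ell/\lambda.\qedhere
\]
\end{proof}

Given $\rho_0$ and $e\ge1$, call $\rho$ \emph{small} if $\rho\supseteq\rho_0$ and $|\rho|<|\rho_0|+e$.

\begin{lemma}\label{prune}
Let $\Pi$ be $(m/2)$-spread over $\rho_0$ and let $1<\kappa\le m/2$. Let $\Pi_b\subseteq\Pi$ for $b\in B$, where $|B|<(m/(2\kappa))^e$. There is a nonempty $\Pi^*\subseteq\Pi$ such that, for each $b\in B$, every $\pi\in\Pi^*\cap\Pi_b$ extends a member of
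\[
\cA_b=\{\rho\text{ small}:\text{some subfamily of $\Pi^*\cap\Pi_b$ is $\kappa$-spread over }\rho\}.
\]
\end{lemma}
\begin{proof}
Start with $\Pi^*=\Pi$. While some $b$ and $\pi$ violate the condition, delete $\pi$ and charge it to $b$. Let $F$ be the set of all maps ever charged to $b$, and suppose it is nonempty. Lemma~\ref{find} gives $\tau\supseteq\rho_0$ such that $F_\tau$ is $\kappa$-spread over $\tau$ and $|F|\le\kappa^j|F_\tau|$, where $j=|\tau|-|\rho_0|$.

Just before the first member of $F_\tau$ was deleted, all of $F_\tau$ lay in $\Pi^*\cap\Pi_b$. Since that member violated the condition, $\tau$ is not small. Hence $j\ge e$ and $|F|\le\kappa^j|\Pi_\tau|\le(2\kappa/m)^e|\Pi|$. Summing over $b$, fewer than $|\Pi|$ maps are deleted.
\end{proof}

\section{Economical translations to \textsc{SAT}}\label{upper}

\begin{theorem}\label{thm:upper}
Let $\varphi\in\IAC$ have quantifier rank $q$, arity $d$, and $c$ occurrences of constancy atoms. Let $|A|=n$ and $|T|=N$.
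\begin{enumerate}
\item $\varphi$ has a translation over $(\mA,T)$ of size $O(Nn^{q+c})$.
\item The subteams of $T$ satisfying $\varphi$ can be enumerated with delay $O(N^2n^{q+c})$, with polynomial preprocessing and space.
\item $\varphi$ has a translation over $(\mA,T)$ of polynomial size and defect $O(N+n^d)$.
\end{enumerate}
\end{theorem}

The first translation keeps the rules of \cite{DKV} for connectives and quantifiers, and shares subformulas in the rules for atoms. The second replaces the rules for connectives and quantifiers by switching networks.

\subsection{The proof of Theorem~\ref{thm:upper}}

We make one disjunct for each of the $n^c$ ways of replacing the atoms $\const x$ by literals $x=a$. So assume $c=0$.

Form a forest of $O(Nn^q)$ \emph{positions} with roots $(\varphi,s)$, $s\in T$. The children of $(\psi\vee\theta,s)$ and of $(\psi\wedge\theta,s)$ are $(\psi,s)$ and $(\theta,s)$. Those of $(\exists x\psi,s)$ and of $(\forall x\psi,s)$ are the $(\psi,s(a/x))$.

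If $\gamma$ is an occurrence of $\tu x\subseteq\tu y$, the leaf $(\gamma,s)$ \emph{supplies} the fact $(\gamma,s(\tu y))$ and is \emph{served} by the fact $(\gamma,s(\tu x))$. If $\gamma$ is $\tu x\,\Upsilon\,\tu y$, the leaf supplies $(\gamma,s(\tu x)s(\tu y))$ and is served by each $(\gamma,s(\tu x)\tu b)$ with $\tu b\ne s(\tu y)$. We keep only the facts supplied by some leaf. There are $O(n^d)$ of them.

Unfolding the semantics, $\mA\models_X\varphi$ iff some set $W$ of positions has these properties:
\begin{enumerate}
\item[(W1)] the roots in $W$ are the $(\varphi,s)$ with $s\in X$;
\item[(W2)] a position for $\vee$ or $\exists$ is in $W$ iff some child is, and each child of a position for $\wedge$ or $\forall$ is in $W$ iff that position is;
\item[(W3)] $W$ contains no false literal;
\item[(W4)] each inclusion or anonymity leaf in $W$ is served by a fact that a leaf in $W$ supplies.
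\end{enumerate}

\noindent\textbf{Size.}
Take a variable for each position, using $X[s]$ for the roots, and a variable $R[f]$ for each fact. Conditions (W2) and (W3) are dual-Horn of linear size. Add $R[f]\to\bigvee\{p:p\text{ supplies }f\}$. For an inclusion leaf $p$, add $p\to R[f]$ if $f$ serves $p$, and $\neg p$ if no fact does.

For an anonymity atom, list the facts $f_1,\dots,f_k$ with a given value of $\tu x$. With new variables, add
\[
\neg l_0,\qquad \neg r_{k+1},\qquad l_i\to l_{i-1}\vee R[f_i],\qquad r_i\to r_{i+1}\vee R[f_i],
\]
and add $p\to l_{i-1}\vee r_{i+1}$ for each leaf $p$ supplying $f_i$. These clauses express (W4). The total size is linear in the number of positions.

\medskip\noindent\textbf{Delay.}
As in \cite{CH,DKV}, assign the $N$ free variables by backtracking and abandon unsatisfiable branches. There are $O(N)$ satisfiability tests between outputs, and each takes time linear in the size \cite{DG}.

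\medskip\noindent\textbf{Defect.}
Define monotone formulas $\mathsf{Win}(p)$ bottom-up. At a literal take its truth value, and at any other leaf take $\bigvee\{R[f]:f\text{ serves }p\}$. At an inner position take the disjunction or conjunction over its children, according to its type. For $p$ in the tree of $(\varphi,s)$, let $\mathsf{Use}(p)$ be the conjunction of $X[s]$ and all $\mathsf{Win}(p')$ with $p'$ on the path from the root to $p$. Consider the $O(N+n^d)$ implications
\[
X[s]\to\mathsf{Win}(\varphi,s),\qquad R[f]\to\bigvee\{\mathsf{Use}(p):p\text{ supplies }f\}.
\]
Given $W$, they are satisfied by making true the facts supplied in $W$. Conversely, if they hold, then $W=\{p:\mathsf{Use}(p)\}$ satisfies (W1)--(W4).

Draw each right-hand side as a directed series-parallel network of polynomial size, with edges labelled by variables or constants. Take a new variable for each node and edge, and write these clauses:
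\begin{itemize}
\item each node other than a sink implies the disjunction of its outgoing edges;
\item each edge implies its head, and edges labelled $0$ are false;
\item $x\leftrightarrow x^\circ\vee\bigvee\{\text{edges labelled }x\}$ for each $x$ of the form $X[s]$ or $R[f]$, where $x^\circ$ is new.
\end{itemize}
This formula is \EDH. Now replace each of the implications by the single clause saying that its left side implies the source of its network. A true source yields a path to the sink whose labels are all true. Conversely, a model of the implications extends to a model of the clauses: make one such path true for each true $x$, and let $x^\circ=x$. \qed

\section{Deriving lower bounds on delay and size}\label{lower}

For $\tu z=z_1\dots z_q$, let $\varphi_{q,c}(g,x,y,u,v)$ be the formula
\[
u\subseteq v\wedge\Bigl(\neg O(g)\vee\Bigl(\bigwedge_{i=1}^c\bigl(\neg P_i(g)\vee\const g\bigr)\wedge\exists\tu z\,\bigl(R(g,\tu z)\wedge x\tu z\subseteq g\tu z\wedge y\tu z\subseteq g\tu z\bigr)\Bigr)\Bigr).
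\]
It has quantifier rank $q$ and $c$ constancy atoms. Its last two atoms evaluate a circuit, as in \cite{HH}.

A \emph{program} over $[n]$ is a monotone circuit of fan-in two with fewer than $n/2$ nodes, whose inputs are partitioned into a set $E$ of \emph{free inputs}, sets $P_1,\dots,P_c$ of \emph{selectors}, and a set $Z$ of \emph{parameters}. It comes with a set $Z(\tu a)\subseteq Z$ for each $\tu a\in[n]^q$. We regard constants as parameters and assume that the output $o$ is an AND gate. The program \emph{accepts} $S\subseteq E$ if, for some $\tu a$ and some choice of at most one selector from each $P_i$, the circuit outputs $1$ when its true inputs are $S$, $Z(\tu a)$ and the chosen selectors.

\begin{lemma}\label{program}
From a program one can compute, in time $O(n^{q+2})$, a structure on $[n]$ and a team $T=T_0\mathbin{\dot\cup}\{s_g:g\in E\}$ with $T_0\ne\emptyset$ and $|T|\le n$. The nonempty subteams of $T$ satisfying $\varphi_{q,c}$ are exactly the sets $T_0\cup\{s_g:g\in S\}$ with $S$ accepted.
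\end{lemma}
\begin{proof}
Name the nodes by elements of $[n]$. Let $O=\{o\}$, and let $R(g,\tu a)$ hold iff $g\notin Z$ or $g\in Z(\tu a)$. In the columns $(g,x,y)$, an input $g$ gives a row $s_g=(g,g,g)$, a gate $g=g_1\wedge g_2$ gives $(g,g_1,g_2)$, and a gate $g=g_1\vee g_2$ gives $(g,g_1,g_1)$ and $(g,g_2,g_2)$.

Let $T_0$ consist of the $k$ rows that do not come from $E$. In the columns $(u,v)$ give them the values $(2,1),(3,2),\dots,(1,k)$, and give all other rows $(1,k+1)$. A nonempty subteam then satisfies $u\subseteq v$ iff it contains $T_0$.

Suppose $T_0\cup\{s_g:g\in S\}$ satisfies the second conjunct. The part sent to the right disjunct contains the row of $o$ and at most one selector from each $P_i$. Let $\tu a$ be a value of $\tu z$ given to the row of $o$. By induction along the circuit, every value of $g$ that occurs together with $\tu a$ evaluates to $1$. So $S$ is accepted. Conversely, given an accepting evaluation, send to the right the rows whose three nodes are true, and give them all $\tu z=\tu a$.
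\end{proof}

\subsection{The delay of enumeration}

\begin{theorem}\label{thm:delay}
Assume SETH. Let $q,c\ge0$, $K\ge1$ and $\varepsilon>0$. No algorithm, given a structure of size $n$ and a team $T$ with $|T|\le n$, lists the subteams of $T$ satisfying $\varphi_{q,c}$ in total time $O(n^K+J\cdot n^{q+c+2-\varepsilon})$, where $J$ is their number.
\end{theorem}
\begin{proof}
Assume there is such an algorithm, with $\varepsilon\le1$, and fix an integer $t\ge\max(K,q+2)$. Given a $k$-CNF formula on $\nu$ variables, pad it and split its variables into $t+q+c+1$ equal blocks, each with $M$ assignments.

We build a program. The assignments of the first $t$ blocks form sets $E_1,\dots,E_t$ of free inputs. Those of the next $c$ blocks form $P_1,\dots,P_c$. There is a parameter $z_C$ for each clause $C$. It lies in $Z(\tu a)$ iff $\tu a\in[M]^q$ codes assignments of the next $q$ blocks of which at least one satisfies $C$. Put
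\[
g_C=z_C\vee\bigvee\{\text{selectors satisfying }C\}\vee\bigvee_{i=1}^t\bigwedge\{g\in E_i:g\text{ does not satisfy }C\}.
\]
With $b$ ranging over the assignments of the last block, the circuit computes
\[
\bigwedge_{i=1}^t(\text{at most one input in $E_i$ is false})\ \wedge\ \Bigl(\bigvee_{i=1}^t\bigwedge E_i\ \vee\ \bigvee_b\ \bigwedge_{C\text{ not satisfied by }b}g_C\Bigr).
\]
Each bracket in the first conjunction has a monotone circuit of size $O(M)$, built from prefix and suffix conjunctions. So we can take $n=M\nu^{O(1)}$.

An accepted set omits at most one element of each $E_i$. At most $t(M+1)^{t-1}$ such sets contain some $E_i$ entirely. Suppose instead that $S$ omits exactly one $g_i$ from each $E_i$. Then the $i$th conjunction in $g_C$ is true iff $g_i$ satisfies $C$. Hence $S$ is accepted iff $g_1,\dots,g_t$ extend to a satisfying assignment.

Apply Lemma~\ref{program}, and run the algorithm for the time it is allowed when $J=1+t(M+1)^{t-1}$. The CNF formula is satisfiable iff the algorithm fails to halt within that time or outputs a nonempty team that omits $t$ rows. The whole computation takes time
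\[
\bigl(M^t+M^{t-1}M^{q+c+2-\varepsilon}\bigr)\nu^{O(1)}=2^{(1-\varepsilon/(t+q+c+1))\nu}\,\nu^{O(1)}.
\]
Since $t$ does not depend on $k$, this contradicts SETH.
\end{proof}

\subsection{The size of a translation}

\begin{theorem}\label{thm:size}
Let $q,c\ge0$. For all large $n$ there are a structure of size $n$ and a team of at most $n$ assignments over which every translation of $\varphi_{q,c}$ has size $\Omega\bigl((n/\log^2n)^{q+c+1}\bigr)$.
\end{theorem}
\begin{proof}
Let $r=2(q+c+1)$. The free inputs are the edges $\langle i,a;j,a'\rangle$, $i<j$, of the complete $r$-partite graph on $[r]\times[m]$. Each $\pi\in[m]^{r}$ determines a clique with edge set $E_\pi$.

Group the first $r-2$ parts into $q+c$ pairs. Each $P_i$, of size $m^2$, and each coordinate of $\tu a\in[m^2]^q$ chooses the two vertices in one pair of parts. For other $\tu a$ the coordinates choose nothing. Whether $(i,a)$ is chosen is indicated by $\mathsf{sel}(i,a)$, which is a parameter or a disjunction of $m$ selectors. For $j\in\{r-1,r\}$, let
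\[
\mathsf{adj}(j,a')=\bigwedge_{i\le r-2}\bigvee_a\bigl(\mathsf{sel}(i,a)\wedge\langle i,a;j,a'\rangle\bigr).
\]
The circuit is the conjunction of
\begin{gather*}
\bigvee_{a,a'}\bigl(\mathsf{sel}(i,a)\wedge\mathsf{sel}(j,a')\wedge\langle i,a;j,a'\rangle\bigr)\quad(i<j\le r-2),\\
\bigvee_{a,a'}\bigl(\mathsf{adj}(r-1,a)\wedge\mathsf{adj}(r,a')\wedge\langle r-1,a;r,a'\rangle\bigr).
\end{gather*}
It accepts exactly the sets containing some $E_\pi$. It has $O(m^2)$ nodes, so Lemma~\ref{program} applies with $m=\Theta(\sqrt n)$.

Let $\kappa=C\log m$ for a large constant $C$. Suppose a translation has size $L$ with $3L<(m/(2\kappa))^r$. Add the clause $X[s_0]$, for a fixed $s_0\in T_0$, to each disjunct. For each $\pi$ choose a disjunct $\Theta_\pi$ and a model $M_\pi$ of it that describes the team of $E_\pi$. We count $\top$ as a member of $M_\pi$.

Apply Lemma~\ref{prune} with $V=[r]$, $\Pi=[m]^r$, $\rho_0=\emptyset$ and $e=r$. The sets are $\{\pi:\Theta_\pi=\Theta,\ b\in M_\pi\}$, where $\Theta$ is a chosen disjunct and $b$ is $\top$ or occurs in $\Theta$. There are at most $3L$ of them. Fix $\Theta=\Theta_\pi$ for some $\pi\in\Pi^*$, and write $\cA_b$ for the resulting sets that belong to $\Theta$. Give all cells the range $[r-1]$, and put
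\[
M_\chi=\{b:\chi\rho\text{ is injective for some }\rho\in\cA_b\}.
\]
Since $\cA_\top\ne\emptyset$, we have $\top\in M_\chi$ with probability at least $r^{-r}$.

Consider a clause $b\to y_1\vee\dots\vee y_k$ of $\Theta$, a map $\rho\in\cA_b$ with its spread family $F$, and an injective valuation $\alpha$ of $\dom\rho$. Each $\pi\in F$ has some $y_j\in M_\pi$, so it extends some $\rho_\pi\in\cA_{y_j}$. As $|\rho_\pi|<r$, we can extend $\alpha$ to a valuation $\alpha_\pi$ that is defined and injective on $\dom\rho_\pi$. By Lemma~\ref{match}, the probability that $\chi\rho=\alpha$ while no $y_j$ is in $M_\chi$ is at most $\exp(-\kappa/(4r^2))$.

There are $m^{O(1)}$ such triples. For large $C$, some $M_\chi$ is therefore a model of $\Theta$. It describes a nonempty team, so its edges contain an $r$-clique. But if $b$ is the variable of $\langle i,a;j,a'\rangle$, every $\rho\in\cA_b$ has $\rho(i)=a$ and $\rho(j)=a'$. Hence $\chi$ properly colours the edges in $M_\chi$ with $r-1$ vertex colours, a contradiction.
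\end{proof}

\section{The distance from \EDH}\label{defect}

For $1\le h<n$, let $\mA_{n,h}$ be the structure on $\{0,\dots,n-1\}$ with the graphs of addition and multiplication and a constant for $h$.

\begin{theorem}\label{thm:defect}
For every $d\ge2$ there are a formula $\psi_d(x)\in\mathrm{FO}(\subseteq)$ of arity $d$ and a constant $\gamma>0$ with the following property. If a translation of $\psi_d$ over $\mA_{n,h}$ and the full team has size $L$, and $\log(L+n)\le\gamma\sqrt h$, then its defect is at least $(n/h^{28})^d-n$.
\end{theorem}

Substituting two values of $h$ gives the bounds announced in the introduction.

\begin{corollary}
Let $d\ge2$ and $0<\varepsilon<1$, and consider translations of $\psi_d$ over $\mA_{n,h}$ and the full team.
\begin{enumerate}
\item For $h=\lceil\log n\rceil^3$, translations of polynomial size have defect $\Omega(n^d/\log^{84d}n)$.
\item For $h=\lceil n^{\varepsilon/(29d)}\rceil$, translations of defect $O(n^{d-\varepsilon})$ have size $2^{n^{\Omega(1)}}$.
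\end{enumerate}
\end{corollary}

The proof uses an unsatisfiable constraint system whose important values are each split into $e=5d$ shares. A $d$-tuple of elements can point to all the shares of one value. In a translation of low defect, Lemma~\ref{prune} lets us describe each exceptional variable by fewer than $e$ pointers, which reveal nothing about the values. The \EDH{} part is too shallow to find the contradiction on its own.

\subsection{The constraint system and the formula}

The \emph{inner nodes} are the pairs $u=(a,b)\in[h]^2$, and the \emph{successors} of $u$ are $u'=(a+1,b)$ and $u''=(a,b+1)$. Successors outside $[h]^2$ are \emph{outer nodes}. The \emph{root} is $(1,1)$. Identify the field $\FF_8$ with $\FF_2^3$ as a vector space. Let $\delta_1=1$ and $\delta_i=0$ for $i>1$. The cells are:
\begin{itemize}
\item \emph{shares} $z_{u,i}$ for all nodes $u$ and $i\in[e]$, with range $\{\delta_i\}$ at the root, $\{0\}$ at outer nodes, and $\FF_2$ elsewhere;
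\item $f_{u,i,j}$ for inner $u$, $i\in[e]$ and $0\le j\le e$, with range $\{\delta_i\}$ if $j=e$ and $\FF_8$ otherwise;
\item $g_{u,i,j}$ for inner $u$, $0\le i\le e$ and $j\in[e]$, with range $\{0\}$ if $i\in\{0,e\}$ and $\FF_8$ otherwise;
\item $r_{u,j}$ for inner $u$ and $j\in[e]$, with range $\FF_8\setminus\{0\}$.
\end{itemize}
Thus $\ell=O(h^2)$ and $w=8$. The \emph{gadget} of an inner node $u$ consists of the $e(e+1)$ constraints
\begin{align}
f_{u,i,0}&=(z_{u,i}+\delta_i,\ z_{u',i},\ z_{u'',i})&&(i\in[e]),\label{c1}\\
f_{u,i,j}&=r_{u,j}f_{u,i,j-1}+g_{u,i-1,j}+g_{u,i,j}&&(i,j\in[e]).\label{c2}
\end{align}
Each involves at most five cells. The \emph{secret} of a node is $z_u=\sum_iz_{u,i}$. Summing \eqref{c2} over $i$ gives $\sum_if_{u,i,j}=r_{u,j}\sum_if_{u,i,j-1}$. The sum for $j=e$ is $1$, so in a solution of the gadget all these sums are nonzero. For $j=0$, this says exactly that
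\begin{equation}\label{peb}
z_u=1\ \Longrightarrow\ z_{u'}=1\text{ or }z_{u''}=1.
\end{equation}

Let $m$ be the largest integer with $e(e+1)(h+1)^2m^5<n$. An \emph{item} $\langle Q,\rho\rangle$ is a constraint with a pointer map on its cells. A \emph{handle} is a node with a pointer map on its shares. In mixed radix notation we code items by nonzero elements of $A$, and handles by $d$-tuples in which each entry holds the node and five pointers.

An \emph{option} is an inner node $u$ with a pointer map on the cells of its gadget. It determines handles of $u,u',u''$ and $e(e+1)$ items. Let $\theta$ say that $\tu p_0$ is a handle of the root and that $\tu p,\tu p{}',\tu p{}'',\tu y$ are the handles and items of an option, except that the handle of an outer successor is replaced by $\tu p$. An option consists of a bounded number of integers, and $m$ and the codes are arithmetically definable. So $\theta$ can be taken first-order and independent of $n$ and $h$. Define
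\[
\psi_d(x)=\exists\tu p_0\,\tu p\,\tu p{}'\,\tu p{}''\,\tu y\,\Bigl(\theta\wedge\tu p_0\subseteq\tu p\wedge\tu p{}'\subseteq\tu p\wedge\tu p{}''\subseteq\tu p\wedge\bigwedge_{i}y_i\subseteq x\Bigr).
\]
We view teams on $x$ as subsets of $A$. Let $E_\pi$ be the set of items $\langle Q,\rho\rangle$ with $\rho\subseteq\pi$, and let $E^\chi$ be the set of those for which $\chi\rho$ satisfies $Q$.

\begin{lemma}\label{posneg}
Every team $E_\pi\cup\{0\}$ satisfies $\psi_d$. For every $\chi$, no nonempty team all of whose items lie in $E^\chi$ satisfies $\psi_d$.
\end{lemma}
\begin{proof}
For the first claim, extend each assignment by all the options obtained by restricting $\pi$, each together with the root handle given by $\pi$.

For the second, suppose such a team has an extension witnessing $\psi_d$. Under $\chi$, every option occurring in it solves its gadget. Some root handle occurs as a value of $\tu p$, and its secret under $\chi$ is $1$. Whenever a value of $\tu p$ has secret $1$, so does a successor handle in the same option, by \eqref{peb}. That successor is inner, so its handle is again a value of $\tu p$. This gives an infinite path in a finite acyclic graph.
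\end{proof}

\subsection{Hiding the contradiction}

Let $J$ be a set of inner nodes. A \emph{$J$-solution} is a valuation of the cells of the gadgets in $J$ that satisfies these gadgets. A \emph{$J$-marking} assigns bits to the nodes in $J$ and their successors so that \eqref{peb} holds for all $u\in J$. It must give $1$ to the root and $0$ to outer nodes whenever they are in its domain.

\begin{lemma}\label{gadget}
Let $J_0\subseteq J$ and let $\zeta$ be a $J$-marking.
\begin{enumerate}
\item Every $J_0$-solution whose secrets agree with $\zeta$ extends to a $J$-solution with secrets $\zeta$.
\item Let $\beta$ be a $J$-solution whose secrets agree with $\zeta$ on $J_0$ and its successors, and let $I\subseteq\dom\beta$ with $|I|<e$. Some $J$-solution with secrets $\zeta$ agrees with $\beta$ on $I$ and on the gadgets in $J_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose the columns $(f_{u,i,j-1})_i$ and $(f_{u,i,j})_i$ both have nonzero sum. We can then \emph{join} them, that is, satisfy \eqref{c2} for this $j$. Take the ratio of the sums as $r_{u,j}$ and solve successively for $g_{u,1,j},\dots,g_{u,e,j}$; the last value is $0$.

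For the first claim, choose shares of the new secrets. In each new gadget compute column $0$ from \eqref{c1}, put $f_{u,i,j}=\delta_i$ for $j\ge1$, and join consecutive columns.

For the second, choose $i^*,j^*\in[e]$ such that $I$ contains no cell of the form $z_{u,i^*}$, $f_{u,i^*,j}$, $g_{u,i,j^*}$ or $r_{u,j^*}$. Flip $z_{u,i^*}$ wherever the secret differs from $\zeta$. This never happens at the root or at an outer node. For each $u\in J\setminus J_0$, recompute $f_{u,i^*,j}$ for $0\le j<j^*$ from \eqref{c1} and \eqref{c2}. Column $j^*-1$ has nonzero sum because $\zeta$ satisfies \eqref{peb}. Join it to the unchanged column $j^*$.
\end{proof}

\begin{lemma}\label{adversary}
To each sequence $\sigma$ of fewer than $h/2$ inner nodes one can assign a marking $\zeta_\sigma$ for its set of nodes, so that $\zeta_\sigma$ extends the markings of all prefixes of $\sigma$.
\end{lemma}
\begin{proof}
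Process the sequence while maintaining a directed path from the root. The invariant is that a node with a bit has bit $1$ iff it lies on the path, and that no node in the row of the endpoint has a bit.

When $u$ arrives, call a row or column \emph{used} if it contains $u$, $u'$, $u''$ or a node with a bit. Continue the path along its row to the first unused column, and then along that column to the first unused row. Either segment may have length zero. No added node has a bit yet, so we can give $u,u',u''$ their bits according to the path. Since $u$ is not the endpoint, \eqref{peb} holds at $u$.

All rows and columns before those of the endpoint are used. Each step uses at most two new rows and two new columns, so the endpoint stays in $[h]^2$.
\end{proof}

Fix a pointer map $\rho_0$ and an integer $D$ with
\begin{equation}\label{budget}
|\rho_0|+2e+2D<h/2.
\end{equation}
Smallness now refers to $\rho_0$ and $e$. Fix a sequence $\sigma_0$ of at most $|\rho_0|$ nodes whose gadgets cover $\dom\rho_0$. For $0\le t\le e+2D$, call a valuation \emph{$t$-safe} if it is a restriction of a solution with secrets $\zeta_\sigma$ for the nodes of some $\sigma$ that extends $\sigma_0$ by at most $e+t$ nodes. The following properties hold.
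\begin{enumerate}
\item[(S1)] A safe valuation violates no constraint. Indeed, each constraint involves a cell that belongs only to its own gadget.
\item[(S2)] The domain of each small map has a $0$-safe valuation. For $t<e+2D$, a $t$-safe valuation extends to any further cell as a $(t+1)$-safe valuation. Both follow from Lemma~\ref{gadget}(1).
\item[(S3)] If $\alpha$ is $t$-safe and $\rho$ is small with $\dom\rho\subseteq\dom\alpha$, then the restriction of $\alpha$ to $\dom\rho$ is $0$-safe.
\end{enumerate}
To prove (S3), let $\beta\supseteq\alpha$ be the witnessing $J$-solution and let $I=\dom\rho\setminus\dom\rho_0$. Form $\sigma$ by appending to $\sigma_0$ fewer than $e$ nodes of $J$ whose gadgets cover $I$. Restrict $\beta$ to the gadgets of $\sigma$. Its secrets and $\zeta_\sigma$ both extend $\zeta_{\sigma_0}$, so Lemma~\ref{gadget}(2) applies.

\subsection{Shallow formulas}

Depth refers to binary $\wedge$ and $\vee$, and constants are allowed as leaves.

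\begin{lemma}\label{shallow}
Let $\Theta_0$ be an \EDH{} formula without positive unit clauses on at most $k$ variables, $k\ge2$. For each variable $y$ there is a monotone formula $\mathsf{Live}_y$ of depth $O(\log^2k)$ that is true of a set $U$ of variables iff $y\in M\subseteq U$ for some model $M$ of $\Theta_0$.
\end{lemma}
\begin{proof}
We use the reachability argument of \cite{DKV}. Draw an arc from each variable to those on the right of its forward clause, or a loop if it has no forward clause. Call $x$ \emph{good} if all variables reachable from $x$ by back-implications, including $x$, lie in $U$ and have no negative unit clause.

If $y\in M\subseteq U$ for a model $M$, then an infinite walk of good variables starts at $y$. Conversely, take the variables of such a walk and close them under back-implications. The result is a model within $U$, since a variable added through $x'\to x$ has its forward clause satisfied by $x'$.

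An infinite walk exists iff one of length $2^{\lceil\log k\rceil}$ does. Repeated doubling expresses this in depth $O(\log^2k)$.
\end{proof}

For a set $\cA$ of small maps, the \emph{test} $[\cA]$ is true at $\pi$ if $\pi$ extends a member of $\cA$. It is true at $\chi$ if $\chi\rho$ is $0$-safe for some $\rho\in\cA$. Put $K=1+(8\ell m+1)^{|\rho_0|+e+2D}$. There are at most $K-1$ pairs consisting of a map $\tau$ with $|\tau|\le|\rho_0|+e+2D$ and a valuation of its domain.

\begin{lemma}\label{transfer}
Let $\Gamma$ be a monotone formula of depth at most $D$ over tests. Let $\lambda\ge64\ell$ and $\eta=\exp(-\lambda/(128\ell))$. If $\Gamma$ is true throughout a family $F$ that is $2\lambda$-spread over a small map $\rho$, then
\[
\Pr[\chi\rho\text{ is $0$-safe and $\Gamma$ is false at }\chi]\le K^{D+1}\eta.
\]
\end{lemma}
\begin{proof}
A \emph{state of level $t$} is a pair $(G,\tau)$ such that $G\subseteq F$ is $\lambda$-spread over $\tau\supseteq\rho$ and
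\[
|G|\ge4^{-t}\lambda^{|\rho|-|\tau|}|F|.
\]
Since also $|G|\le(2\lambda)^{|\rho|-|\tau|}|F|$, such a state has $|\tau|-|\rho|\le2t$. Say that $\alpha$ \emph{fits} $\tau$ if it is a $(|\tau|-|\rho|)$-safe valuation with domain $\dom\tau$.

We prove the following claim by induction from the leaves. Let $\Gamma'$ be a subformula at distance $t$ from the output, let $(G,\tau)$ be a state of level $t$ with $\Gamma'$ true throughout $G$, and let $\alpha$ fit $\tau$. Then
\[
\Pr[\chi\tau=\alpha\text{ and $\Gamma'$ is false at }\chi]\le K^{D-t}\eta.
\]
The lemma follows by taking the state $(F,\rho)$ and summing over $\alpha$. The claim is trivial for constants.

\smallskip\noindent\textbf{Tests.}
Let $\Gamma'=[\cA]$. Each $\pi\in G$ extends some $\rho_\pi\in\cA$, which has fewer than $e$ cells outside $\dom\tau$. By (S2), extend $\alpha$ to a safe valuation $\alpha_\pi$ covering them. By (S3), $\chi\pi\supseteq\alpha_\pi$ makes the test true at $\chi$. Lemma~\ref{match} gives the bound $\eta$.

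\smallskip\noindent\textbf{Conjunctions.}
The state also has level $t+1$. Add the bounds for the two conjuncts.

\smallskip\noindent\textbf{Disjunctions.}
One disjunct is true on a set of at least $|G|/2$ members of $G$. While at least $|G|/4$ of them remain, apply Lemma~\ref{find} to the remainder, over $\tau$, and remove the resulting family $G_j$, which is $\lambda$-spread over some $\tau_j$. Each $(G_j,\tau_j)$ is a state of level $t+1$. The $\tau_j$ are distinct, so there are at most $K-1$ of them.

The union of the $G_j$ has more than $|G|/4$ members and is therefore $(\lambda/4)$-spread over $\tau$. By (S2), choose $\alpha_j\supseteq\alpha$ fitting $\tau_j$. Apply Lemma~\ref{match} with $\alpha_\pi=\alpha_j$ for $\pi\in G_j$. Outside an event of probability at most $\eta$, the equality $\chi\tau=\alpha$ implies $\chi\tau_j=\alpha_j$ for some $j$. By induction, the probability in the claim is at most
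\[
\eta+(K-1)K^{D-t-1}\eta\le K^{D-t}\eta.\qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm:defect}}

The hypothesis implies $h\ge\gamma^{-2}$, so choosing $\gamma$ small makes $h$ as large as we wish. We may assume $n>h^{28}$, as otherwise the bound is trivial. Put $\lambda=h^5$ and $\kappa=2\lambda$. Since $m^5=\Omega(n/h^2)$, we have
\[
(m/(2\kappa))^5\ge n/h^{28}>1.
\]
Suppose, for a contradiction, that the defect $v$ satisfies $v+n<(m/(2\kappa))^e$.

\medskip\noindent\textbf{Choosing a disjunct.}
By Lemma~\ref{posneg}, one disjunct accepts $E_\pi\cup\{0\}$ for at least $m^\ell/L$ maps $\pi$. Add the clause $X[0]$ to it and call the result $\Theta$. By Lemma~\ref{find}, these maps include a family $\Pi$ that is $(m/2)$-spread over some $\rho_0$, with
\[
m^{\ell-|\rho_0|}\ge|\Pi|\ge(2/m)^{|\rho_0|}m^\ell/L.
\]
Hence $|\rho_0|\le\log L$. For each $\pi\in\Pi$, choose a model $M_\pi$ of $\Theta$ describing $E_\pi\cup\{0\}$.

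Write $\Theta=\Theta_0\wedge\Theta_1$, where $\Theta_0$ is \EDH{} without positive unit clauses and $\Theta_1$ consists of positive unit clauses and at most $v$ others. Let $B$ consist of $\top$, the team variables of the items, and the left sides of the clauses of $\Theta_1$. Then $|B|\le v+n$. Apply Lemma~\ref{prune} with $\Pi_\top=\Pi$ and $\Pi_b=\{\pi\in\Pi:b\in M_\pi\}$ to obtain $\Pi^*$ and the sets $\cA_b$.

\medskip\noindent\textbf{Passing to a colouring.}
For $\xi$ a total pointer map or a colouring, let $U(\xi)$ consist of the variables outside $B$ and the variables $b\in B$ for which $[\cA_b]$ is true at $\xi$. For $\pi\in\Pi^*$ we have $M_\pi\subseteq U(\pi)$.

For each clause $C=(b\to y_1\vee\dots\vee y_k)$ of $\Theta_1$, let $\Gamma_C$ be the formula over tests that evaluates $\bigvee_j\mathsf{Live}_{y_j}$ on $U(\xi)$. It is true throughout $\Pi^*\cap\Pi_b$, as the models $M_\pi$ witness. By Lemma~\ref{shallow}, all these formulas have depth at most some $D=O(\log^2(L+n))=O(\gamma^2h)$. So \eqref{budget} holds when $\gamma$ is small.

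Apply Lemma~\ref{transfer} to each $C$ and each $\rho\in\cA_b$. Except with probability at most $(L+1)K^{D+2}\eta$, the colouring $\chi$ satisfies
\begin{equation}\label{closed}
[\cA_b]\to\Gamma_C\qquad\text{for every clause $C$ of $\Theta_1$ with left side $b$.}
\end{equation}
Since $\cA_\top\ne\emptyset$, (S2) shows that $[\cA_\top]$ is true with probability at least $8^{-|\rho_0|-e}\ge1/K$. Moreover $\log K=O(h\log n)=O(h^{3/2})$. Therefore
\[
\log\bigl((L+1)K^{D+3}\bigr)=O(h^{5/2}),\qquad\text{whereas}\qquad\log(1/\eta)=\Omega(h^3).
\]
For large $h$, some $\chi$ thus satisfies both $[\cA_\top]$ and \eqref{closed}.

\medskip\noindent\textbf{The contradiction.}
Let $M$ be the union of all models of $\Theta_0$ contained in $U(\chi)$. The empty set is one of them, so $M$ is a model of $\Theta_0$. Consider a clause $C$ of $\Theta_1$ whose left side $b$ is $\top$ or lies in $M$. Then $[\cA_b]$ is true at $\chi$, hence so is $\Gamma_C$, and some variable on the right of $C$ lies in $M$. So $M$ is a model of $\Theta$. It describes a team that contains $0$ and satisfies $\psi_d$.

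Let $\langle Q,\rho\rangle$ be an item of this team, with variable $b$. Then $\chi\tau$ is $0$-safe for some $\tau\in\cA_b$. All members of $\Pi_b$ extend $\rho$, so $\tau\supseteq\rho$ by spreadness. By (S1), $\chi\rho$ satisfies $Q$. Thus all items of the team lie in $E^\chi$, contrary to Lemma~\ref{posneg}. We conclude that $v+n\ge(m/(2\kappa))^{5d}\ge(n/h^{28})^d$. \qed

\begin{thebibliography}{99}\small
\bibitem{AV} A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. \emph{FOCS}, 2014.
\bibitem{AB} N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica} 7, 1987.
\bibitem{Ber} S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
\bibitem{BKNW} C. Bessiere, G. Katsirelos, N. Narodytska and T. Walsh. Circuit complexity and decompositions of global constraints. \emph{IJCAI}, 2009.
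\bibitem{CS} F. Capelli and Y. Strozecki. Incremental delay enumeration: space and time. \emph{Discrete Appl. Math.} 268, 2019.
\bibitem{CH} N. Creignou and J.-J. H\'ebrard. On generating all solutions of generalized satisfiability problems. \emph{RAIRO Theor. Inform. Appl.} 31, 1997.
\bibitem{dR} S. de Rezende, N. Fleming, D. Janett, J. Nordstr\"om and S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler--Leman. arXiv:2411.14267, 2024.
\bibitem{DG} W. Dowling and J. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. \emph{J. Logic Programming} 1, 1984.
\bibitem{DKV} A. Durand, J. Kontinen and J. V\"a\"an\"anen. Modular SAT-based techniques for reasoning tasks in team semantics. arXiv preprint, April 2022.
\bibitem{Gal} P. Galliani. Inclusion and exclusion dependencies in team semantics. \emph{Ann. Pure Appl. Logic} 163, 2012.
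\bibitem{GH} P. Galliani and L. Hella. Inclusion logic and fixed point logic. \emph{CSL}, 2013.
\bibitem{GGKS} A. Garg, M. G\"o\"os, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. \emph{Theory of Computing} 16, 2020.
\bibitem{GMRS} M. G\"o\"os, G. Maystre, K. Risse and D. Sokolov. Supercritical tradeoffs for monotone circuits. arXiv:2411.14268, 2024.
\bibitem{HH} M. Hannula and L. Hella. Complexity thresholds in inclusion logic. arXiv:1903.10706, 2019.
\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.} 62, 2001.
\bibitem{ISW} Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.
\bibitem{JLR} S. Janson, T. {\L}uczak and A. Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{LMMPZ} S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang. Lifting with sunflowers. \emph{ITCS}, 2022.
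\bibitem{NM} K. Nakayama and A. Maruoka. Loop circuits and their relation to Razborov's approximation model. \emph{Inform. and Comput.} 119, 1995.
\bibitem{RM} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica} 19, 1999.
\bibitem{Raz} A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR} 281, 1985.
\bibitem{Ros} B. Rossman. The monotone complexity of $k$-clique on random graphs. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{Wil} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348, 2005.
\end{thebibliography}

\end{document}
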